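\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}

\title{\bf Competitive Equilibria for Plant Stems: a Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bressan, Galtung, Reigstad and Ridder proved that plant stems of variable
length and thickness, competing for sunlight, admit a unique equilibrium when
the number of stems per unit area is small. We give a short and elementary
proof. Every equilibrium is determined by one scalar ODE with a monotone right
hand side, and this yields uniqueness at all densities. Below an explicit
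density, a power of the light intensity produced by this ODE is concave. An
integration by parts then shows that the corresponding stem is globally
optimal. We also show that at high densities there is no equilibrium.
\end{abstract}

\section{Introduction}

Variational problems in which a tree balances the sunlight it collects against
the cost of supplying its leaves were studied in \cite{BG,BPS,BS}. A
competitive version, with one stem per plant, was introduced by Bressan,
Galtung, Reigstad and Ridder \cite{BGRR}. There an equilibrium is a stem which
is optimal in the shade cast by a uniform population of its own copies. For an
earlier game-theoretic treatment of competition for light, see \cite{ICL}.

The main theorem of \cite{BGRR} (Theorem~7.2, in the numbering of the arXiv
version of September 2019) concerns stems whose length, shape and leaf density
are all free. It states that a unique equilibrium exists if the density of
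stems is small enough. The proof, which is the only one known to us, has four
stages. Optimal stems for a given light intensity are obtained by compactness
in a space of measures. For nearly constant light they are shown to be unique,
by linearizing a singular boundary value problem derived from the maximum
principle. Schauder's theorem then gives an equilibrium. Finally, its
uniqueness follows by linearizing a second singular system, of three equations.

In the present paper we dispense with all four stages. We construct the only
possible equilibrium from a scalar ODE, and compare its payoff directly with
that of any other stem. Besides calculus, the only tool is Peano's existence
theorem. The argument gives an explicit bound on the density for existence, and
needs no bound for uniqueness. The results of \cite{BGRR} on a single stem in
an arbitrary light field are neither used nor reproved.

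Several ingredients come from earlier work. The dual variables $p,q$ below, and
the formulas relating them to the controls, appear in equivalent form in
\cite{BGRR}. For constant light, $q$ is used as the independent variable in
\cite[Section~6]{BGRR} and \cite[Section~2.4]{BG}. Our proof of optimality is
an instance of the classical method of calibrations, in its one-sided form; see
for example \cite{CEF,DP}. What we add is the monotone scalar equation for the
equilibrium, and a calibration adapted to the scaling of the problem, which
reduces optimality to the concavity of a power of the light intensity.

In Section~2 we recall the model and state the theorem. Uniqueness is proved in
Section~3 and existence in Section~4. The last section shows that existence
fails when the density is large.

\section{The optimization problem and the competition model}

Fix constants $0<\alpha<1$, $c>0$, and an angle $\theta_0\in\,]0,\pi/2[\,$,
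the inclination of a line perpendicular to the light rays. A stem is described
by measurable functions of arc-length $t$: its inclination
$\theta:\R_+\to[\theta_0,\pi/2]$ and its density of leaves $u:\R_+\to\R_+$,
with $u$ integrable. The height of a point of the stem and the mass of leaves
above it are
\[
y(t)=\int_0^t\sin\theta(t')\,dt',\qquad z(t)=\int_t^{\infty}u(t')\,dt'.
\]
The following is problem (OP2) of \cite{BGRR}.
\begin{itemize}
\item[\bf (OP)] {\it For a prescribed light intensity $I:\R_+\to[0,1]$,
maximize over all stems the payoff}
\[
\int_0^{\infty}\Big[I(y)\Big(1-e^{-u/\cos(\theta-\theta_0)}\Big)
\cos(\theta-\theta_0)-c\,z^\alpha\Big]\,dt .
\]
\end{itemize}
The first term is the captured sunlight. It is integrable, being at most $u$.
The second is the transportation cost. Since $t\mapsto y(t)$ is bi-Lipschitz,
we can regard $\theta,u,z$ as functions of the height $y$.

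\begin{definition}
Let $\rho_0>0$ be the density of stems. A light intensity $I$ and a stem
$(\theta,u)$ form a {\bf competitive equilibrium} if the stem solves {\bf (OP)}
for this intensity, and
\[
I(y)=\exp\Big\{-\frac{\rho_0}{\cos\theta_0}
\int_y^\infty\frac{u(\xi)}{\sin\theta(\xi)}\,d\xi\Big\}
\qquad\text{for all }y\ge0 .
\]
\end{definition}

We identify controls which agree a.e., and disregard the values of $\theta$
beyond the tip of the stem, i.e.\ where $z=0$.

\begin{theorem}\label{t:main}
Let $\alpha,c,\theta_0$ be as above.
\begin{itemize}
\item[(i)] For every $\rho_0>0$ there is at most one competitive equilibrium.
\item[(ii)] A competitive equilibrium exists whenever
$\;0<\rho_0\le\frac14\,\alpha^2c^{1/\alpha}\sin^2\theta_0\,\cos\theta_0$.
\end{itemize}
\end{theorem}

\subsection{A change of variables}

Multiplying $t,y,z$ by $c^{1/\alpha}$ and leaving $\theta,u$ unchanged, we
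reduce to the case $c=1$, with $\rho_0$ replaced by $\rho_0c^{-1/\alpha}$. Set
\[
a\doteq\sin\theta_0,\qquad b\doteq\cos\theta_0,\qquad
\delta\doteq\frac{\rho_0}{b\,c^{1/\alpha}},\qquad
k(\theta)\doteq\frac{\cos(\theta-\theta_0)}{\sin\theta}=a+b\cot\theta .
\]
Notice that $a\le k\le1/a$. In place of $u$ we use the control
$v\doteq u/\cos(\theta-\theta_0)$. Then
\begin{equation}\label{J}
z(y)=\int_y^\infty k(\theta)\,v\,d\xi,\qquad\quad
J(\theta,v)=\int_0^\infty\Big[I\,k(\theta)\,(1-e^{-v})
-\frac{z^\alpha}{\sin\theta}\Big]\,dy,
\end{equation}
where $J$ is the payoff. An equilibrium is a maximizer of $J$, for fixed $I$,
such that
\begin{equation}\label{eq}
I=e^{-\delta z}.
\end{equation}
The hypothesis in (ii) becomes $\delta\le\alpha^2a^2/4$. From now on a prime
denotes $d/dy$.

\subsection{Two pointwise problems}

For $I,q>0$, the maximum
\begin{equation}\label{psi}
\psi(I,q)\doteq\max_{v\ge0}\big\{I(1-e^{-v})-qv\big\}
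\end{equation}
is attained only at $v=V(I,q)\doteq\max\{0,\ln(I/q)\}$. The function $\psi$ is
$C^1$, with
\begin{equation}\label{psi2}
\psi=I\,(1-e^{-V}-Ve^{-V})=q\,(e^V-1-V),\qquad
\psi_I=1-e^{-V},\qquad\psi_q=-V .
\end{equation}
It extends continuously to $q=0$, with $\psi(I,0)=I$.

For $\zeta>0$ and $\eta\ge0$, let
\begin{equation}\label{P}
P(\zeta,\eta)\doteq\min_{\theta_0\le\theta\le\pi/2}
\Big\{\frac{\zeta}{\sin\theta}-\eta\,k(\theta)\Big\}.
\end{equation}
The expression in braces has derivative $(b\eta-\zeta\cos\theta)/\sin^2\theta$.
Hence the minimum is attained only at the angle $\Theta(\zeta,\eta)$ defined by
\begin{equation}\label{Th}
\cos\Theta=b\,\min\{1,\eta/\zeta\}.
\end{equation}
Explicitly, $P=\sqrt{\zeta^2-b^2\eta^2}-a\eta$ if $\eta\le\zeta$, and
$P=(\zeta-\eta)/a$ if $\eta\ge\zeta$. Thus $P$ is $C^1$, with
\begin{equation}\label{P2}
P_\zeta=1/\sin\Theta,\qquad P_\eta=-k(\Theta).
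\end{equation}
Both $\psi$ and $P$ are positively homogeneous of degree one.

\section{Uniqueness of the equilibrium}

In this section $\delta>0$ is arbitrary.

\subsection{Necessary conditions}

\begin{lemma}\label{l:nc}
Given an equilibrium, define the height of the stem and the marginal cost of a
leaf by
\[
h\doteq\inf\{y\ge0\,;\ z(y)=0\},\qquad
q(y)\doteq\int_0^{\min\{y,h\}}\frac{\alpha z^{\alpha-1}}{\sin\theta}\,d\xi .
\]
Then $0<h<\infty$, $q(h)=1$, and for a.e.\ $y\in\,]0,h[\,$ one has
\begin{equation}\label{nc}
v=V(I,q),\qquad\theta=\Theta\big(z^\alpha,\psi(I,q)\big).
\end{equation}
\end{lemma}

{\bf Proof. 1.} The cost is finite, because the stem without leaves has payoff
zero. Exchanging the order of integration, we find
\begin{equation}\label{cost}
\int_0^hq\,k(\theta)\,v\,dy=\int_0^hq'z\,dy
=\alpha\int_0^h\frac{z^\alpha}{\sin\theta}\,dy<\infty .
\end{equation}
Keep $\theta$ fixed and replace $v$ by $\tilde v$, with mass function
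$\tilde z$. The concavity of $z\mapsto z^\alpha$ and the same exchange give
\begin{equation}\label{tan}
\int_0^h\frac{\tilde z^\alpha-z^\alpha}{\sin\theta}\,dy
\le\int_0^hq'\,(\tilde z-z)\,dy
=\int_0^\infty q\,k(\theta)\,(\tilde v-v)\,dy,
\end{equation}
with the convention $\infty\cdot0=0$.

If $h>0$, take $\tilde v=V(I,q)$ on $]0,h[\,$ and $\tilde v=0$ elsewhere. Since
$I\le1$ and $q(y)\ge\alpha z(0)^{\alpha-1}y$ for $y<h$, this function is
integrable and has bounded support. By optimality and \eqref{tan},
\[
0\ge J(\theta,\tilde v)-J(\theta,v)\ge
\int_0^hk(\theta)\Big\{\psi(I,q)-\big[I(1-e^{-v})-qv\big]\Big\}\,dy .
\]
By \eqref{psi} this forces $v=\tilde v$ a.e. In particular $h<\infty$.
Moreover, there are points arbitrarily close to $h$ where $V(I,q)>0$, i.e.\
$q<I$. Hence $q(h)\le1$. This inequality is trivial if $h=0$.

{\bf 2.} Suppose $q(h)<1$. Choose $v_0>0$ with $1-e^{-v_0}>q(h)v_0$, and add
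leaves by setting $\tilde v=v_0$ on $[h,h+\ve]$ and $\tilde v=v$ elsewhere. On
the added piece $I=1$, and the cost is $O(\ve^{1+\alpha})$. By \eqref{tan},
\[
J(\theta,\tilde v)-J(\theta,v)\ge
a\,\ve\,\big(1-e^{-v_0}-q(h)v_0\big)-O(\ve^{1+\alpha})>0
\]
for small $\ve>0$, a contradiction. Therefore $q(h)=1$, and so $h>0$.

{\bf 3.} Now vary $\theta$, keeping $w\doteq k(\theta)v$ fixed. This does not
change $z$. Hence, for a.e.\ $y\in\,]0,h[\,$, the angle $\theta(y)$ maximizes
\[
\vartheta\ \mapsto\ I\,k(\vartheta)\big(1-e^{-w/k(\vartheta)}\big)
-\frac{z^\alpha}{\sin\vartheta},\qquad\vartheta\in[\theta_0,\pi/2].
\]
Indeed, otherwise some rational $\vartheta$ would do better on a set of
positive measure. By \eqref{psi2} and step {\bf 1}, the derivative of this
function at $\vartheta=\theta(y)$ is
$\big(z^\alpha\cos\theta-b\,\psi(I,q)\big)/\sin^2\theta$. It must be $\ge0$ if
$\theta>\theta_0$, and $\le0$ if $\theta<\pi/2$. These two conditions give
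\eqref{Th}, with $\zeta=z^\alpha$ and $\eta=\psi(I,q)$. \eop

\subsection{Reduction to a scalar equation}

For $0<q\le1$ and $\zeta>0$ define, in this order,
\begin{equation}\label{def}
\begin{gathered}
z=\zeta^{1/\alpha},\qquad I=e^{-\delta z},\qquad v=V(I,q),\qquad
\theta=\Theta\big(\zeta,\psi(I,q)\big),\\
U(q,\zeta)\doteq v\cos(\theta-\theta_0)=k(\theta)\,v\sin\theta .
\end{gathered}
\end{equation}
For fixed $q$, the quantities $I$, $v$ and $\psi/\zeta$ are non-increasing in
$\zeta$. Hence $\theta\in[\theta_0,\pi/2]$ is non-decreasing, and
{\it $U$ is non-increasing in $\zeta$}.

{\bf Proof of Theorem~\ref{t:main}(i).} By Lemma~\ref{l:nc}, in an equilibrium
$q$ is a homeomorphism of $[0,h]$ onto $[0,1]$. It is bi-Lipschitz on compact
subsets of $[0,h[\,$. We take it as the independent variable, and denote $d/dq$
by a dot. The function $\zeta\doteq z^\alpha$ is continuous on $[0,1]$, and is
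positive and locally absolutely continuous on $[0,1[\,$. From $z'=-k(\theta)v$,
$q'=\alpha z^{\alpha-1}/\sin\theta$, \eqref{eq} and \eqref{nc} we obtain
\begin{align}
\dot\zeta&=-U(q,\zeta), & \zeta(1)&=0,\label{ode}\\
\dot y&=\alpha^{-1}z^{1-\alpha}\sin\theta, & y(0)&=0.\label{y}
\end{align}
Let $\zeta_1,\zeta_2$ come from two equilibria. For a.e.\ $q\in\,]0,1[\,$,
\[
\frac{d}{dq}(\zeta_1-\zeta_2)^2
=-2(\zeta_1-\zeta_2)\big(U(q,\zeta_1)-U(q,\zeta_2)\big)\ge0 .
\]
Since $(\zeta_1-\zeta_2)^2$ vanishes at $q=1$, it vanishes identically. By
\eqref{def} and \eqref{y}, the two equilibria coincide. \eop

\section{Existence of the equilibrium}

In this section we assume $\delta\le\alpha^2a^2/4$.

\subsection{Construction of the stem}

Set $U(q,\zeta)\doteq\ln(1/q)$ for $\zeta\le0$. Then $0\le U\le\ln(1/q)$, and
$U$ is continuous on $]0,1]\times\R$. Indeed, continuity at $(1,0)$ follows
from this bound, while near a point $(q,0)$ with $q<1$ one has
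$\theta=\theta_0$ in \eqref{def}.

By Peano's theorem \cite[Chapter~II]{H}, a Cauchy problem with continuous right
hand side has a $C^1$ solution, which can be continued as long as it remains in
a compact subset of the domain. In view of the bound on $U$, the problem
\eqref{ode} thus has a solution on all of $]0,1]$. It extends continuously to
$q=0$ and satisfies
\[
0\le\zeta(q)\le\int_q^1\ln(1/\sigma)\,d\sigma\le1-q .
\]
For $0<q<1$ it follows that $z\le\zeta\le1$ and $I\ge1-\delta(1-q)>q$. Hence
$U>0$, so that $\zeta$ is positive and strictly decreasing on $[0,1[\,$.

Define $v,\theta,y$ by \eqref{def} and \eqref{y}, and let $h\doteq y(1)$. Since
$\dot y>0$ on $]0,1[\,$, all these quantities can be regarded as functions of
$y$. On $]0,h[\,$ they satisfy
\begin{equation}\label{zq}
z'=-k(\theta)v,\qquad q'=\frac{\alpha z^{\alpha-1}}{\sin\theta},\qquad
v=\ln\frac Iq>0 .
\end{equation}
For $y\ge h$ put $v=z=0$, $\theta=\theta_0$, $I=1$. We obtain a stem
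$(\theta,v)$ whose mass function is $z$, and \eqref{eq} holds. It remains to
prove that this stem maximizes $J$ for the intensity $I$.

Along the stem we write $k=k(\theta)$, $\psi=\psi(I,q)$, and
\begin{equation}\label{p}
p\doteq P(\zeta,\psi)=\frac{z^\alpha}{\sin\theta}-k\,\psi .
\end{equation}
By \eqref{psi2}, \eqref{P2} and \eqref{ode},
\begin{equation}\label{pdot}
\dot p=\frac{\dot\zeta}{\sin\theta}-k\big[(1-e^{-v})\dot I-v\big]
=-k\,(1-e^{-v})\,\dot I\le0 .
\end{equation}
Moreover $p\to0$ as $q\to1$. Since $P(\zeta,\eta)<0$ for $\eta>\zeta$, we
conclude that
\begin{equation}\label{pos}
p\ge0,\qquad\psi\le\zeta,\qquad\cos\theta=b\,\psi/\zeta .
\end{equation}

\subsection{A concavity property of the light intensity}

\begin{lemma}\label{l:conc}
Let $B\doteq I^{1/\alpha}$. Then $B'$ is positive and strictly decreasing on
$]0,h[\,$.
\end{lemma}

{\bf Proof.} By \eqref{eq} and \eqref{zq}, $B'=(\delta/\alpha)\,Bkv>0$. All
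three factors $B,k,v$ are $C^1$ functions of $q\in\,]0,1[\,$, and we estimate
their logarithmic derivatives. Since $z\le1$ and $U\le v$,
\[
0<\lambda\doteq\frac{\dot I}{I}=\frac\delta\alpha\,z^{1-\alpha}U
\le\frac{\delta v}{\alpha},\qquad\quad
\frac{\dot B}{B}=\frac\lambda\alpha,\qquad\quad
\frac{\dot v}{v}=\frac{q\lambda-1}{qv}.
\]
By \eqref{pos} we have $U/\zeta\le v/\psi$, while \eqref{psi2} gives
$\psi\ge qv^2/2$. Therefore
\[
\frac{d}{dq}\ln\cos\theta=\frac{(I-q)\lambda-v}{\psi}+\frac U\zeta
\le\frac\lambda\psi\le\frac{2\lambda}{qv^2}.
\]
Since $0\le b\cot\theta\le k$ and $\sin\theta\ge a$, this implies
\[
\frac{\dot k}{k}=\frac{b\cot\theta}{k\sin^2\theta}\cdot\frac{d}{dq}\ln\cos\theta
\le\frac{2\lambda}{a^2qv^2}.
\]
Finally $q\le e^{-v}$, so that $qv<1$ and $qv^2<1$. Adding the three
contributions, we obtain
\[
qv\,\frac{d}{dq}\ln(Bkv)
\le\frac\delta\alpha\Big(\frac{qv^2}{\alpha}+\frac2{a^2}+qv\Big)-1
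<\frac{4\delta}{\alpha^2a^2}-1\le0 .
\]
\eop

\subsection{Optimality of the stem}

If lengths and masses are multiplied by $\mu$ and the light intensity by
$\mu^\alpha$, both terms of the payoff are multiplied by $\mu^{1+\alpha}$. This
suggests comparing stems by means of the invariant ratio $z/B$.

{\bf Proof of Theorem~\ref{t:main}(ii). 1.} The function
$X(y)\doteq z(y)/B(y)$ decreases strictly from $x_0\doteq X(0)$ to $0$ on
$[0,h]$, and vanishes for $y\ge h$. Define continuous functions
$r,s:\R_+\to\R_+$ by
\[
r(X(y))=\frac{q(y)}{I(y)},\qquad s(X(y))=\frac{p(y)}{I(y)},\qquad y\in[0,h],
\]
and by requiring them to be constant on $[x_0,\infty[\,$. Notice that $s(0)=0$,
and that $r=0$ on $[x_0,\infty[\,$. We claim that
\begin{equation}\label{cal}
k(\tilde\theta)(1-e^{-\tilde v})-\frac{x^\alpha}{\sin\tilde\theta}
\le r(x)\,k(\tilde\theta)\,\tilde v-s(x)
\qquad\text{for all }x,\tilde v\ge0,\ \ \tilde\theta\in[\theta_0,\pi/2].
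\end{equation}
Indeed, for $0<x<x_0$ homogeneity gives
$s(x)=P\big(x^\alpha,\psi(1,r(x))\big)$, so that \eqref{cal} follows from the
definitions \eqref{psi} and \eqref{P}. It extends to $x=0$ and $x=x_0$ by
continuity, and to $x>x_0$ because the left hand side decreases with $x$.
Equality holds at $(x,\tilde\theta,\tilde v)=(X(y),\theta(y),v(y))$, for every
$y>0$.

{\bf 2.} Introduce the bounded functions
\[
R(x)\doteq\int_0^xr(\sigma)\,d\sigma,\qquad F(x)\doteq(1+\alpha)R(x)-x\,r(x).
\]
Let $(\tilde\theta,\tilde v)$ be any stem, with mass function $\tilde z$, and
set $x(y)\doteq\tilde z(y)/B(y)$. The functions $B$ and $x$ are absolutely
continuous with integrable derivatives, and $x(y)\to0$ as $y\to\infty$. Since
$IB=B^{1+\alpha}$ and $Bx'=-k(\tilde\theta)\tilde v-xB'$, we have
\[
\big(IB\,R(x)\big)'=I\,B'F(x)-I\,r(x)\,k(\tilde\theta)\,\tilde v .
\]
Multiply \eqref{cal} by $I$, use $Ix^\alpha=\tilde z^\alpha$, and integrate.
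This yields
\begin{equation}\label{up}
J(\tilde\theta,\tilde v)\le I(0)B(0)\,R(x(0))
+\int_0^\infty I(y)\,\Big[B'(y)F(x(y))-s(x(y))\Big]\,dy,
\end{equation}
with equality for the stem $(\theta,v)$, for which $x=X$.

{\bf 3.} It now suffices to show that each term on the right of \eqref{up} is
maximized by $x=X$. For the first term this is clear, because $R\le R(x_0)$.
For $y>h$ the expression in brackets is $-s(x)$, which is largest at
$x=0=X(y)$.

To treat $0<y<h$, consider the function
\[
m\doteq\frac{\alpha}{IB}\Big(q\,k\,v+\frac{z^\alpha}{\sin\theta}\Big)
=\frac{\alpha}{IB}\,\big(k\,(I-q)+p\big)>0\qquad\text{on }]0,h[\,.
\]
The two expressions agree by \eqref{p}, since $\psi=I-q-qv$. Using
$I'/I=\alpha B'/B$ together with \eqref{zq} and \eqref{pdot}, we compute
\begin{align*}
\frac{d}{dy}F(X)&=\alpha\,\frac qI\Big(\frac zB\Big)'
-\frac zB\Big(\frac qI\Big)'=\frac{\alpha\,q\,z'-z\,q'}{IB}=-m,\\
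\frac{d}{dy}\,s(X)&=\Big(\frac pI\Big)'
=-\frac{I'}{I^2}\,\big(k\,(I-q)+p\big)=-B'm .
\end{align*}
Hence, for fixed $y\in\,]0,h[\,$ and all $\xi\in\,]0,h[\,$,
\[
\frac{d}{d\xi}\Big[B'(y)F(X(\xi))-s(X(\xi))\Big]
=\big(B'(\xi)-B'(y)\big)\,m(\xi).
\]
By Lemma~\ref{l:conc}, this is positive for $\xi<y$ and negative for $\xi>y$.
Since $F$ and $s$ are constant on $[x_0,\infty[\,$, the function
$x\mapsto B'(y)F(x)-s(x)$ attains its maximum over $\R_+$ exactly at $x=X(y)$.

We conclude that $J(\tilde\theta,\tilde v)\le J(\theta,v)$. Thus $I$ and
$(\theta,v)$ form a competitive equilibrium. \eop

\section{Concluding remarks}

The above proof also shows that the equilibrium stem is the only optimal
response to its own shade. Indeed, if $J(\tilde\theta,\tilde v)=J(\theta,v)$,
step {\bf 3} gives $\tilde z=z$ on $[0,h]$, hence everywhere. Equality in
\eqref{cal} then gives $(\tilde\theta,\tilde v)=(\theta,v)$ a.e.\ on $[0,h]$.

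We made no attempt to optimize the constant in Theorem~\ref{t:main}(ii).
However, some bound on the density is needed.

\begin{proposition}
If $\rho_0$ is sufficiently large, no competitive equilibrium exists.
\end{proposition}

{\bf Proof.} Consider an equilibrium. The derivation of \eqref{pos} from
\eqref{ode} did not use the bound on $\delta$, hence $\psi(I,q)\le z^\alpha$.
When $q\le I\le1$ one has
$\psi(I,q)=\int_q^I\ln(I/\sigma)\,d\sigma\ge(I-q)^2/2$. Therefore, along the
stem,
\[
q\ge g(z)\doteq\max\big\{0,\ e^{-\delta z}-\sqrt2\,z^{\alpha/2}\big\}.
\]
The function $g$ is non-increasing, and vanishes at $z(0)$ because $q(0)=0$. By
\eqref{cost}, the cost is thus at least $\alpha^{-1}\int_0^\infty g(z)\,dz$.
The captured sunlight is at most $\int_0^he^{-\delta z}kv\,dy\le1/\delta$.
Substituting $\tau=\delta z$, we obtain
\[
\delta\,J(\theta,v)\le1-\frac1\alpha\int_0^\infty
\max\big\{0,\ e^{-\tau}-\sqrt2\,(\tau/\delta)^{\alpha/2}\big\}\,d\tau .
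\]
As $\delta\to\infty$, the right hand side tends to $1-1/\alpha<0$. For large
$\delta$ the stem without leaves would then do strictly better, a
contradiction. \eop

We do not know whether the densities which admit an equilibrium form an
interval. At high density it is natural to look instead for equilibria where
stems of different heights coexist, as happens in the tree-height game of
\cite{ICL}.

\end{document}
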